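\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{comment}{Comment}
\newcommand{\tree}{\mathcal{T}}

\title{\bf The Hardness of Finding the Optimal Fixed Order in Nested Generalized Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized group testing, $n$ units are defective independently with known probabilities, and all of them are to be classified with the least expected number of pooled tests. Once an order of the units is fixed, the best nested procedure preserving that order can be computed by dynamic programming. How to choose the order has been an open question. We prove that this choice is strongly NP-hard, even when every probability either equals $0.382$ or lies within $10^{-4}$ of $0.05$. We also prove two positive results. For each fixed $\varepsilon>0$, an order within $\varepsilon n$ expected tests of the best one can be found in polynomial time. For the modified Dorfman procedure, whose optimal groups need not be consecutive in the sorted order, an exactly optimal design can be found in polynomial time if the group size is bounded by a constant, or if the probabilities are bounded below by a positive constant.
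\end{abstract}

\section{Introduction}

\subsection{Overview}
A group test examines a pool of units and reports whether the pool contains a defective unit. \citet{D1943} proposed to divide a population into groups, test each group, and retest the members of the positive groups individually. \citet{SG1959} improved on this in two ways. Their modified Dorfman procedure omits a retest whose outcome can be deduced. Their nested procedures search a positive pool adaptively. Reviews of the subject are given by \citet{AJS2019} and \citet{MA2021}.

This paper concerns error-free tests and independent units whose defect probabilities are known but unequal. In that setting the designer has to choose both the sizes of the pools and the place of each unit in them. We study the computational cost of the second choice.

\subsection{Homogeneous setting}
If all units have the same defect probability $p=1-q$, their order is irrelevant. \citet{U1960} proved that individual testing is optimal for $p\ge(3-\sqrt5)/2$. An optimal nested procedure can be computed in polynomial time for every $p$ \citep{SG1959,H1976}. \citet{YH1990} showed that it consists of testing pairs when $1-1/\sqrt2\le p\le(3-\sqrt5)/2$.

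A search for the first defective in an infinite homogeneous sequence defines a prefix code for the geometric distribution. We shall use the following result on such codes.

\begin{thm}[\citealp{GV1975}]\label{t:GV}
Let $l$ be the integer with $q^l+q^{l+1}\le1<q^{l-1}+q^l$. For the distribution $pq^i$, $i\ge0$, the least expected length of a binary prefix code is attained by writing $\lfloor i/l\rfloor$ in unary and then encoding $i\bmod l$ by a Huffman code.
\end{thm}

\subsection{Unequal probabilities and the ordering problem}
In the generalized problem of \citet{S1960}, unit $u_i$ is defective with probability $p_i\in(0,1)$ and good with probability $q_i=1-p_i$. In statements about algorithms, the $p_i$ are rational.

\begin{definition}[Ordered nested procedure]
Fix a sequence $s=(u_1,\dots,u_n)$. An ordered nested procedure (ONP) for $s$ repeats the following steps until all units are classified.
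\begin{itemize}
\item[(i)] If there is no contaminated set, test an initial segment of the unclassified units. If the test is negative, these units are good. Otherwise they become the contaminated set.
\item[(ii)] If the contaminated set has one unit, declare it defective. Otherwise test a proper initial segment of the set. If the test is negative, the segment is good and the rest remains contaminated. If it is positive, the segment becomes the contaminated set.
\end{itemize}
We write $T(s)$ for the least expected number of tests of an ONP for $s$, and $T^*$ for the minimum of $T(s)$ over all orders $s$ of the given units.
\end{definition}

\begin{definition}[Modified Dorfman procedure]
A design is a partition of the units into groups, with one unit of each group marked as last. Each group is tested. In a positive group, all units except the last are tested individually, and the last unit is tested only if one of the others is defective.
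\end{definition}

For the original Dorfman procedure, \citet{H1975} proved that some optimal partition consists of consecutive segments of the sorted sequence. This gives a quadratic algorithm. \citet{M2019} showed that this property fails for the modified procedure, and suggested that finding its optimal design is computationally hard.

For nested procedures, \citet{KS1988} compute $T(s)$ for a given order in $O(n^3)$ operations. \citet{M2020} compared all orders in small examples and found that the sorted order need not be best. \citet{MS2025} identified the optimal ONP for the sorted order when all $p_i$ lie between $1-1/\sqrt2$ and $(3-\sqrt5)/2$. They emphasize that the optimal arrangement of the units has been unknown since Sobel's paper, even for restricted procedures such as the two defined above. The completeness results of \citet{DK1987} concern worst-case group testing and do not apply to these problems.

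We show that the two problems behave differently. On populations with all $p_i\ge0.04$, for example, finding the best order for the ONP is NP-hard, while finding the best modified Dorfman design takes polynomial time.

\section{Main Results}
From now on we put
\[
p=0.05,\qquad q=0.95,\qquad r=0.618 .
\]
A unit is called \emph{low} if $|q_i-q|\le10^{-4}$, and \emph{high} if $q_i=r$. The source of the hardness is the last term of the following formula.

\begin{lem}\label{l:block}
If $s$ consists of five low units followed by a high unit, then $T(s)$ equals
\begin{multline}\label{e:F}
F(q_1,\dots,q_5)=17-4q_1-3q_2-2q_3-2q_4-(1+r)q_5\\
-q_2q_3-q_4q_5-q_3q_4q_5+q_1q_2q_3(1-q_4q_5).
\end{multline}
\end{lem}

\begin{thm}\label{t:hard}
Given $p_1,\dots,p_n$ and a rational number $t$, it is strongly NP-complete to decide whether $T^*\le t$. This holds even if every unit is low or high. It remains true if pools are limited to $K$ units, for any fixed $K\ge6$. Unless $\mathrm P=\mathrm{NP}$, the problem of finding the best order has no fully polynomial approximation scheme.
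\end{thm}

\begin{thm}\label{t:approx}
For each fixed $\varepsilon>0$, there is a polynomial-time algorithm which, for arbitrary $p_1,\dots,p_n$, finds an order $s$ with $T(s)\le T^*+\varepsilon n$. In particular, for each fixed $p_0>0$, there is a polynomial-time approximation scheme for populations with all $p_i\ge p_0$.
\end{thm}

\begin{thm}\label{t:dorfman}
For arbitrary $p_1,\dots,p_n$, a modified Dorfman design that is optimal among those with groups of at most $K$ units can be found by solving $n^{O(K)}$ minimum cut problems of polynomial size. If all $p_i\ge p_0$ and $K=\lfloor1/p_0\rfloor$, this design is optimal without any restriction on the group sizes.
\end{thm}

\begin{comment}
\leavevmode
\begin{itemize}
\item[(a)] Theorems \ref{t:hard} and \ref{t:approx} determine the approximability of the ordering problem for populations with all $p_i\ge0.04$. It has a polynomial-time approximation scheme but, unless $\mathrm P=\mathrm{NP}$, no fully polynomial one.
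\item[(b)] Theorem \ref{t:hard} is about orders fixed before testing begins. It makes no claim about nested procedures that rearrange the units after seeing test results.
\item[(c)] The exponents in Theorems \ref{t:approx} and \ref{t:dorfman} grow with $1/\varepsilon$ and $K$. We do not determine the complexity of the modified Dorfman problem when the group sizes are unrestricted and the probabilities may be arbitrarily small.
\end{itemize}
\end{comment}

\section{Proofs}
We use the known description of nested procedures by alphabetic trees \citep{GH1974,H1976,MS2025}. For $s=(u_1,\dots,u_n)$, let $s_{>j}=(u_{j+1},\dots,u_n)$, $Q_0=1$ and $Q_j=q_1\cdots q_j$. Put
\[
w_j=Q_{j-1}p_j\quad(1\le j\le n),\qquad w_{n+1}=Q_n .
\]
Thus $w_j$ is the probability that $u_j$ is the first defective, and $w_{n+1}$ is the probability that there is none.

A \emph{tree for $s$} is a full binary tree whose leaves have the weights $w_1,\dots,w_{n+1}$ from left to right. Its cost is $\sum_jw_jd_j$, where $d_j$ is the depth of leaf $j$. The least cost is denoted by $A(s)$. The \emph{first pool} of a tree consists of the units whose leaves are in the left subtree of the root. We write $w(X)$ for the total weight of a subtree $X$.

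Until it finds a defective, an ONP asks only whether the index of the first defective is at most some $j$. These searches correspond exactly to the trees for $s$. When $u_j$ is found, the units of $s_{>j}$ still have their original distribution. Hence, with $T(\emptyset)=A(\emptyset)=0$,
\begin{equation}\label{e:rec}
T(s)=\min_{\tree}T(s;\tree),\qquad
T(s;\tree)=\operatorname{cost}(\tree)+\sum_{j=1}^nw_jT(s_{>j}).
\end{equation}
Comparing \eqref{e:rec} for $s$ and for $s_{>1}$ gives
\begin{equation}\label{e:inc}
T(s)-T(s_{>1})=A(s)-q_1A(s_{>1}).
\end{equation}
Let $C(w_1,\dots,w_m)$ be the least cost of a full binary tree with leaf weights $w_1,\dots,w_m$ in this order. The minimum of $T(s;\tree)$ over trees whose first pool has $m$ units is
\begin{equation}\label{e:pool}
T_m(s)=1+C(w_1,\dots,w_m)+\sum_{j=1}^mw_jT(s_{>j})+Q_mT(s_{>m}).
\end{equation}

Two further facts will be used. First, $T(ss')\le T(s)+T(s')$ for a concatenation $ss'$, since the two parts can be tested separately. Second, an ONP makes at most $n$ searches of at most $n$ tests each. If every $p_i$ changes by at most $\eta$, the joint distribution changes by at most $n\eta$ in total variation. Therefore
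\begin{equation}\label{e:lip}
T(s)\text{ and }T(s;\tree)\text{ change by at most }n^3\eta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:block}]
Consider, more generally, $k$ low units followed by a high unit, where $1\le k\le8$. Let $a=\lfloor\log_2k\rfloor$. The weights $w_1,\dots,w_k$ decrease, and $w_1<2w_k$. Consequently the Huffman tree \citep{H1952} on these $k$ weights has its first $2^{a+1}-k$ leaves at depth $a$ and the others at depth $a+1$.

Each proper subtree of this tree has at most four leaves, and so has weight less than $0.21$. Moreover,
\[
w_1+\dots+w_k<0.34,\qquad 0.25<w_{k+1}<w_{k+2},\qquad w_{k+2}>0.40 .
\]
Hence Huffman's algorithm, applied to all $k+2$ weights, first merges the low leaves into one node. It then joins this node to leaf $k+1$, and finally to leaf $k+2$. The resulting depths can be realized with the leaves in their given order, so they are the depths of an optimal tree. For $k=1,\dots,5$ they are
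\[
(2,2,1),\quad(3,3,2,1),\quad(3,4,4,2,1),\quad(4,4,4,4,2,1),\quad(4,4,4,5,5,2,1).
\]
For the sequence in the lemma, this gives
\begin{align*}
A(s_{>5})&=1, & A(s_{>2})&=3+q_3-(2+r)q_3q_4q_5,\\
A(s_{>4})&=2-rq_5, & A(s_{>1})&=4-(2+r)q_2q_3q_4q_5,\\
A(s_{>3})&=3-(1+r)q_4q_5, & A(s)&=4+q_1q_2q_3-(3+r)q_1q_2q_3q_4q_5 .
\end{align*}
Starting from $T(s_{>5})=1$, the five increments \eqref{e:inc} are
\begin{gather*}
2-(1+r)q_5,\qquad 3-2q_4-q_4q_5,\qquad 3-2q_3-q_3q_4q_5,\\
4-3q_2-q_2q_3,\qquad 4-4q_1+q_1q_2q_3(1-q_4q_5).
\end{gather*}
Adding them to $T(s_{>5})$ yields \eqref{e:F}.
\end{proof}

The next two lemmas show that, for a suitable population, an optimal order breaks into blocks of the kind in Lemma \ref{l:block}.

We need one operation on trees. Let $v$ be an internal node in the left subtree of the root, with left subtree $X$ and right subtree $Y$. Let $u$ be the lowest ancestor of $v$ that has $v$ in its left subtree, and let $Z$ be the right subtree of $u$. The leaves of $Z$ immediately follow those of $Y$. The \emph{shift at $v$} replaces the subtree at $v$ by $X$, and replaces $Z$ by a new node with subtrees $Y$ and $Z$. This preserves the order of the leaves. It raises $X$ by one level, lowers $Z$ by one level, and does not lower $Y$. Thus
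\begin{equation}\label{e:shift}
\text{the shift increases the cost by at most }w(Z)-w(X).
\end{equation}

A tree for a sequence of low and high units is \emph{admissible} if its first pool has one of the following forms:
\begin{itemize}
\item[(A)] low units only;
\item[(B)] $k\ge0$ low units followed by one high unit;
\item[(C)] $k\ge0$ low units, one high unit, and then $j$ low units, where $1\le j\le9$ and the leaves of these $j$ units form the right subtree of some node.
\end{itemize}

\begin{lem}\label{l:adm}
Every optimal tree for a nonempty sequence of low and high units is admissible.
\end{lem}

\begin{proof}
Suppose that the first pool has $m$ units and is not of the form (A) or (B). Then the first high unit $u_c$ has $c<m$. Put $Q=Q_c$. The leaves to the right of leaf $c$ have total weight $Q$. Since $1-r>r^2$,
\begin{equation}\label{e:heavy}
w_c=\frac{1-r}{r}\,Q>rQ .
\end{equation}
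Let $v$ be the lowest common ancestor of leaves $c$ and $c+1$, and define $u,X,Y,Z$ as above. By optimality and \eqref{e:shift}, $w(Z)\ge w(X)\ge w_c>rQ$.

If $u$ were not the root, we could also shift at $u$, whose left subtree contains leaf $c$. The same argument would give a subtree to the right of $Z$ with weight more than $rQ$. This is impossible because $2r>1$.

Hence $u$ is the root, $Y$ consists of the leaves $c+1,\dots,m$, and $w(Z)=Q_m$. It follows that $q_{c+1}\cdots q_m>r$. These units are therefore all low, and there are at most nine of them, since $0.9501^{10}<r$.
\end{proof}

Write $L$ for a unit with $q_i=q$ and $H$ for a high unit. A word in these two letters is \emph{regular} if it equals $(L^5H)^N$ for some $N\ge0$. Put $t_k=T(L^kH)$ and $\delta=0.0004$.

\begin{lem}\label{l:pattern}
\leavevmode
\begin{itemize}
\item[(i)] Let $s$ be a word with $5N$ letters $L$ and $N$ letters $H$. If $s$ is regular, then $T(s)=Nt_5$. Otherwise $T(s)\ge Nt_5+\delta$.
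\item[(ii)] Let $s=L^kHs'$, where $k\le5$ and $s'$ is regular. If $\tree$ is an admissible tree for $s$ whose first pool is not $L^kH$, then $T(s;\tree)\ge T(s)+\delta$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: prices.} The depths found in the proof of Lemma \ref{l:block} give, for $1\le k\le8$ and $a=\lfloor\log_2k\rfloor$,
\[
A(L^kH)=(a+2)(1-q^k)+q^{2^{a+1}-k}-q^k+(2-r)q^k .
\]
We have $t_0=1$, and \eqref{e:inc} gives the increments in Table \ref{tab}. In particular, $t_5=2.4341190625$. Assign to $L$ and $H$ the respective prices
\[
\rho=5.75p=0.2875,\qquad \tau=t_5-5\rho=0.9966190625,
\]
and put $\varphi_k=t_k-k\rho-\tau$. The table shows that $\varphi_5=0$ and that $\varphi_k>\delta$ for every other $k\le8$.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
$k$ & $t_k-t_{k-1}$ & value & $\varphi_k$ (rounded)\\
\midrule
0 & & & 0.00338\\
1 & $2-q-qr$ & 0.4629 & 0.17878\\
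2 & $2p+1-q^2$ & 0.1975 & 0.08878\\
3 & $2p+1-q^3$ & 0.242625 & 0.04391\\
4 & $3p+1-q^2$ & 0.2475 & 0.00391\\
5 & $4p+q^3-q^5$ & 0.2835940625 & 0\\
6 & $4p+q^2-q^4$ & 0.28799375 & 0.00049\\
7 & $4p+q-q^3$ & 0.292625 & 0.00562\\
8 & $4p+1-q^2$ & 0.2975 & 0.01562\\
\bottomrule
\end{tabular}
\caption{The words $L^kH$.}\label{tab}
\end{table}

Let $E(s)$, $E(s;\tree)$ and $E_m(s)$ be obtained from $T(s)$, $T(s;\tree)$ and $T_m(s)$ by subtracting the total price of $s$. Let $\pi_j$ be the price of $u_j$. For the pool $P=(u_1,\dots,u_m)$, define
\[
D(P)=1+C(w_1,\dots,w_m)-\sum_{j=1}^mQ_{j-1}\pi_j .
\]
Since $w_1+\dots+w_{j-1}=1-Q_{j-1}$, equation \eqref{e:pool} becomes
\begin{equation}\label{e:excess}
E_m(s)=D(P)+\sum_{j=1}^mw_jE(s_{>j})+Q_mE(s_{>m}).
\end{equation}

\emph{Step 2: bounds for a single pool.} We claim that
\begin{align}
D(L^m)&\ge\delta && (m\ge1),\label{e:D1}\\
D(L^m)&\ge q^m-r+0.02 && (1\le m\le9),\label{e:D2}\\
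D(L^m)&\ge\varphi_k+\delta && (1\le m\le k\le8),\label{e:D3}\\
D(L^kH)&\ge\delta && (k\ge9),\label{e:D4}\\
D(L^kH)+\sum_{i=1}^kpq^{i-1}\varphi_{k-i}&\ge\varphi_k && (0\le k\le8).\label{e:D5}
\end{align}

Write $C_m=C(p,pq,\dots,pq^{m-1})$, so that $D(L^m)=1+C_m-5.75(1-q^m)$. Test successive pools $L^m$ of an infinite sequence until one is positive, and then search that pool optimally. This defines a prefix code for the geometric distribution with expected length $(1+C_m)/(1-q^m)$. For $q=0.95$, Theorem \ref{t:GV} applies with $l=14$, and the optimal expected length is
\[
4+\frac{q^2}{1-q^{14}}>5.76 .
\]
Hence $D(L^m)\ge0.01(1-q^m)\ge0.0005$, which proves \eqref{e:D1}.

Let $h$ be the binary entropy function, in bits. The distribution $(w_1,\dots,w_m,Q_m)$ has entropy $\sum_{j\le m}Q_{j-1}h(p_j)$. By the entropy bound for prefix codes, $C(w_1,\dots,w_m)$ is at least this entropy minus $h(Q_m)$. Therefore
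\begin{equation}\label{e:entropy}
D(P)\ge1-h(Q_m)-\sum_{j=1}^mQ_{j-1}\bigl(\pi_j-h(p_j)\bigr).
\end{equation}
We have $h(0.05)>0.28639$ and $h(0.382)>0.959$. Thus $\rho-h(p)<0.023p$ and $\tau-h(1-r)<0.038$.

For $m\le9$, put $y=q^m-1/2$. Pinsker's inequality gives $1-h(q^m)\ge2.88y^2$. Since $1-q^m<0.37$ and $2.88y^2-y>-0.087$, we obtain from \eqref{e:entropy} that
\[
D(L^m)\ge2.88y^2-0.009\ge y-0.098=q^m-r+0.02 .
\]
This is \eqref{e:D2}. Its right side exceeds $0.25$ for $m\le3$ and $0.06$ for $m\le8$, so \eqref{e:D3} follows from Table \ref{tab}.

For $k\ge9$ we have $q^k<0.631$ and $rq^k<0.39$. As $h(0.39)<0.965$, inequality \eqref{e:entropy} gives
\[
D(L^kH)\ge0.035-0.023(1-q^k)-0.038q^k>0.002,
\]
which proves \eqref{e:D4}. Finally, \eqref{e:D5} is the inequality $E_{k+1}(L^kH)\ge E(L^kH)$, written out by \eqref{e:excess}.

\emph{Step 3: induction.} Let $\psi(s)=0$ if $s$ is regular and $\psi(s)=\delta$ otherwise. We prove by induction on the length of $s$ that
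\begin{align}
E(s)&\ge\psi(s) && \text{for every word }s,\label{e:I1}\\
E(s)&\ge\varphi_k+\psi(s') && \text{if }s=L^kHs'\text{ and }k\le8.\label{e:I2}
\end{align}
The empty word satisfies \eqref{e:I1}. Whenever \eqref{e:I2} applies, it implies \eqref{e:I1}, by Step 1. By Lemma \ref{l:adm}, it suffices to bound $E(s;\tree)$ for each admissible tree $\tree$.

Suppose that the first pool is $L^m$. By \eqref{e:excess}, the induction hypothesis and \eqref{e:D1}, we have $E(s;\tree)\ge D(L^m)\ge\delta$. If $s=L^kHs'$ with $k\le8$, then \eqref{e:D3} gives
\begin{equation}\label{e:caseA}
E(s;\tree)\ge\varphi_k+\delta\ge\varphi_k+\psi(s').
\end{equation}

In the other two cases, write $s=L^kHs'$ and $Q=rq^k$. We show that
\begin{equation}\label{e:caseBC}
E(s;\tree)\ge D(L^kH)+\sum_{i=1}^{k+1}w_iE(s_{>i})+QR,
\end{equation}
where $R=\psi(s')$ for the form (B) and $R=0.02$ for the form (C). For (B), this follows from \eqref{e:excess} and the induction hypothesis.

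For (C), shift at the node whose right subtree consists of the last $j$ leaves of the pool. By \eqref{e:shift} and \eqref{e:heavy}, the cost increases by at most $Q(q^j-r)$. The new tree has first pool $L^kH$. The right subtree of its root is a tree for $s'$ with first pool $L^j$, with all weights multiplied by $Q$. Hence
\[
E(s;\tree)+Q(q^j-r)\ge D(L^kH)+\sum_{i=1}^{k+1}w_iE(s_{>i})+QE_j(s').
\]
By the induction hypothesis and \eqref{e:D2}, $E_j(s')\ge D(L^j)\ge q^j-r+0.02$. This proves \eqref{e:caseBC}.

If $k\ge9$, then \eqref{e:caseBC} and \eqref{e:D4} give $E(s;\tree)\ge\delta$. If $k\le8$, apply \eqref{e:I2} to $s_{>i}$ for $i\le k$, apply \eqref{e:I1} to $s'$, and use \eqref{e:D5}. The result is
\begin{equation}\label{e:final}
E(s;\tree)\ge\varphi_k+(1-Q)\psi(s')+QR\ge\varphi_k+\psi(s').
\end{equation}
The induction is complete.

For a regular word, testing the blocks separately shows that $E(s)\le0$. Together with \eqref{e:I1}, this proves (i). In (ii), separate testing gives $E(s)\le\varphi_k$. For a tree of the form (A), the assertion then follows from \eqref{e:caseA}. For the form (C), it follows from \eqref{e:final}, because $QR>0.4\cdot0.02>\delta$.
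\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hard}]
The problem is in NP, since $T(s)$ can be computed exactly in polynomial time for a given order $s$.

We reduce from \textsc{Numerical Three-Dimensional Matching}. An instance consists of three lists $(x_i)$, $(y_i)$, $(z_i)$ of $N$ positive integers each. All of them are at most $M$, and their total is $NM$. The question is whether they can be arranged in $N$ triples, with one entry from each list, so that every triple has sum $M$. This problem is NP-complete even when $M$ is bounded by a polynomial in $N$ \citep[problem SP16]{GJ1979}.

Put
\[
n=6N,\qquad\theta=\frac1{10^5n^3},\qquad\lambda=\frac{\theta}{10^4NM^3}.
\]
Let $(\sigma_1,\dots,\sigma_5)=(2,1,0,4,3)$ and $v_j=q+\sigma_j\theta$. The population consists of $N$ high units and five classes of $N$ low units. In classes $1,\dots,5$, the $i$-th unit is good with probability
\[
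v_1(1+\lambda x_i),\qquad v_2(1+\lambda y_i),\qquad v_3,\qquad
v_4-\lambda z_i\,\frac{1-v_4v_5}{v_5},\qquad v_5,
\]
respectively. Each of these numbers is within $\lambda M$ of the corresponding $v_j$, and within $5\theta$ of $q$.

\emph{Step 1: an optimal order consists of separate blocks.} The \emph{pattern} of a sequence is the word obtained by replacing each low unit by $L$. By \eqref{e:lip}, passing to the pattern changes $T(s)$ and $T(s;\tree)$ by at most $5n^3\theta<\delta/2$. By Lemma \ref{l:pattern}(i), every optimal order therefore has a regular pattern.

Take any order with a regular pattern, and an optimal tree for one of its nonempty final segments. The tree is admissible by Lemma \ref{l:adm}. Evaluated on the pattern, it loses less than $\delta$ against the optimum. By Lemma \ref{l:pattern}(ii), its first pool ends exactly at the first high unit.

Thus an optimal ONP never pools units from different blocks of six. By Lemma \ref{l:block}, $T(s)$ is the sum of the values of $F$ on the $N$ blocks.

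\emph{Step 2: class $j$ occupies position $j$.} Let $g_j=-\partial F/\partial q_j$, evaluated at $(q,\dots,q)$. From \eqref{e:F},
\[
(g_1,\dots,g_5)=(3.0975,\ 3.0475,\ 2.95,\ 3.8525,\ 3.4705)+q^4(1,1,1,1,1).
\]
These numbers are in the same relative order as the $\sigma_j$. They are less than $5$, and any two differ by at least $0.05$.

The function $F$ is multilinear, and its mixed second derivatives are at most $3$ in absolute value on $[0,1]^5$. For an order with a regular pattern, Taylor's formula gives
\[
T(s)=Nt_5-\theta\sum_{u\text{ low}}g_{\operatorname{pos}(u)}\,\sigma_{\operatorname{class}(u)}+\zeta,
\qquad|\zeta|\le750N\theta^2+25NM\lambda<0.003\,\theta,
\]
where $\operatorname{pos}(u)$ is the position of $u$ within its block.

The sum is largest when $\operatorname{pos}(u)=\operatorname{class}(u)$ for all $u$. Any other assignment contains two units whose values of $g$ and $\sigma$ are oppositely ordered. Exchanging them increases the sum by at least $0.05$, and so decreases $T(s)$. Hence, in an optimal order, each block contains one unit of each class, in the order $1,\dots,5$.

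\emph{Step 3: the remaining choice is a matching.} An order of this kind is determined, up to permuting the blocks, by an arrangement of the three lists in triples $(x,y,z)$. In every block $q_3=v_3$ and $q_5=v_5$. Each term of \eqref{e:F}, except the last, thus depends on at most one of $x,y,z$, and its sum over the blocks is the same for all arrangements. The last term equals
\[
\kappa(1+\lambda x)(1+\lambda y)(1+\lambda z),\qquad
\kappa=v_1v_2v_3(1-v_4v_5)>0.08 .
\]
We have arrived at a three-dimensional assignment problem with product costs, of the type studied by \citet{BRW1996}. The sums of $x$, $y$, $z$ and of their squares do not depend on the arrangement. Expanding the product therefore gives
\[
T(s)=\Gamma+\frac{\kappa\lambda^2}{2}\sum(x+y+z-M)^2+\kappa\lambda^3\sum xyz .
\]
The sums run over the triples, and $\Gamma$ does not depend on the arrangement. It can be computed by evaluating one arrangement.

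If the required matching exists, then
\[
T^*\le\Gamma+\kappa\lambda^3NM^3<\Gamma+\kappa\lambda^2/4 .
\]
If it does not, then for every arrangement the integers $x+y+z-M$ have sum zero and are not all zero. Their squares sum to at least $2$, so $T^*\ge\Gamma+\kappa\lambda^2$. The threshold $t=\Gamma+\kappa\lambda^2/2$ separates the two cases.

The probabilities and the threshold have numerators and denominators bounded by a polynomial in $N$ and $M$. This proves strong NP-completeness. The optimal procedures in Step 1 use pools of at most six units, so a limit $K\ge6$ on the pool size does not change $T^*$. Finally, $T^*\le n$ and the gap between the two cases is at least the inverse of a polynomial. A fully polynomial approximation scheme would therefore distinguish them in polynomial time.
\end{proof}

The approximation algorithm rests on the fact that cutting a sequence costs a bounded number of tests.

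\begin{lem}\label{l:cut}
For any two sequences $s$ and $s'$, we have $T(ss')\ge T(s)+T(s')-3$.
\end{lem}

\begin{proof}
We may assume that both sequences are nonempty. Let $s$ have $m$ units, and put $Q=Q_m$. Let $\mathcal H$ be the entropy of the leaf weights of $s'$.

Represent the leaves of an optimal tree for $ss'$ by consecutive dyadic intervals of lengths $2^{-d_j}$ that fill $[0,1]$. The leaves with $j>m$ fill a final interval, of length $\mu$ say. By Gibbs' inequality,
\[
\sum_{j>m}w_jd_j\ge Q\bigl(\mathcal H+\log_2(1/\mu)\bigr).
\]
This final interval contains a dyadic interval of length at least $\mu/2$ that ends at $1$. Together with the first $m$ intervals, it defines an order-preserving prefix code for the leaf weights of $s$. Hence
\[
A(s)\le\sum_{j\le m}w_jd_j+Q\bigl(\log_2(1/\mu)+1\bigr).
\]
An optimal alphabetic tree costs at most the entropy plus two \citep{GM1959}, so $A(s')\le\mathcal H+2$. Combining the three inequalities gives $A(ss')\ge A(s)+Q\bigl(A(s')-3\bigr)$. By \eqref{e:rec} and induction on $m$,
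\begin{align*}
T(ss')&=A(ss')+\sum_{j\le m}w_jT(s_{>j}s')+Q\bigl(T(s')-A(s')\bigr)\\
&\ge A(s)+\sum_{j\le m}w_j\bigl(T(s_{>j})+T(s')-3\bigr)+Q\bigl(T(s')-3\bigr)\\
&=T(s)+T(s')-3.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Let $b=\lceil6/\varepsilon\rceil$. Divide $[0,1]$ into $\lceil4b^2/\varepsilon\rceil$ equal intervals, and round each $p_i$ to the midpoint of its interval. By \eqref{e:lip}, rounding changes $T$ by at most $\varepsilon l/4$ on a sequence of length $l\le b$.

Split the rounded population into sequences of length at most $b$ so that the sum of their values $T$ is least. The number of unit types and the number of possible sequences of types depend only on $\varepsilon$. Such a splitting can therefore be found in polynomial time, by dynamic programming on the vector of type counts. Output the concatenation of the sequences, with the original probabilities restored.

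By Lemma \ref{l:cut}, an optimal order can be cut into sequences of length at most $b$ whose values sum to at most $T^*+3n/b$. Rounding and restoring the probabilities add at most $\varepsilon n/4$ each. The output thus has value at most $T^*+3n/b+\varepsilon n/2\le T^*+\varepsilon n$.

For the last assertion, note that each defective is found by a separate search of at least one test. Hence $T^*\ge\sum_ip_i\ge p_0n$.
\end{proof}

We turn to the modified Dorfman procedure. Call the units of a group, other than the last one, its \emph{body}. For a group $g$, let $m_g$ be the size of its body. Let $B_g$ be the probability that the whole body is good, and let $\ell_g$ be the probability that the last unit is good. Put
\[
W_g=m_gB_g\ell_g,\qquad V_g=B_g+W_g=B_g(1+m_g\ell_g).
\]
The expected number of tests for the group is
\[
1+m_g(1-B_g\ell_g)+(1-B_g)=m_g+2-V_g .
\]
This also holds for a singleton, which has $m_g=0$ and $B_g=V_g=1$. The problem is therefore to maximize the total saving $\sum_g(V_g-1)$.

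Fix a design that is optimal among those with group sizes at most $K$, and that has as many groups as possible subject to this. Let $X$ be a nonempty subset of the body of $g$, and let $\xi$ be the probability that all of $X$ is good. Turning the units of $X$ into singletons must strictly decrease the saving, so
\begin{equation}\label{e:split}
\xi(1+m_g\ell_g)>1+(m_g-|X|)\ell_g .
\end{equation}
Taking $|X|=1$, we see that every body unit $u_i$ of $g$ satisfies
\begin{equation}\label{e:body}
q_i>\frac{m_g}{m_g+1},\qquad\text{and hence}\qquad B_g>\Bigl(\frac{m_g}{m_g+1}\Bigr)^{m_g}>\frac13 .
\end{equation}

Each group with $m_g\ge1$ has two \emph{pieces}: its body, to which we give the score $V_g$, and its last unit, to which we give the score $W_g$. The proof of the next lemma uses exchange arguments in the spirit of \citet{H1975}.

\begin{lem}\label{l:queue}
The chosen design has the following properties.
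\begin{itemize}
\item[(i)] List the pieces in any order of nonincreasing score, sort each body by nonincreasing $q_i$, and append the singletons, sorted in the same way. Then the $q_i$ are nonincreasing along the whole list.
\item[(ii)] The groups with $m_g\ge1$ can be numbered so that $V_g$, $W_g$ and $m_g$ are all nonincreasing.
\end{itemize}
\end{lem}

\begin{proof}
(i) For a unit $u_i$ in a group $g$, put $c_i=\partial V_g/\partial q_i$. Then $q_ic_i$ is the score of the piece containing $u_i$, and $c_i=0$ exactly when $u_i$ is a singleton. Exchanging units $u_i$ and $u_j$ of different groups changes the saving by $(q_i-q_j)(c_j-c_i)$. Thus $q_i>q_j$ implies $c_i\ge c_j$. Unless $u_j$ is a singleton, it follows that $q_ic_i>q_jc_j>0$, so that $u_i$ comes first.

Within one group, the body comes before the last unit because $V_g>W_g$. No body unit has $q_i<\ell_g$, since exchanging it with the last unit would increase $B_g$ and leave $W_g$ unchanged. This proves (i).

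(ii) We first show that $m_g>m_h\ge1$ implies $V_g>V_h$. Suppose instead that $V_h\ge V_g$. Choose a set $X$ of $m_g-m_h$ body units of $g$, define $\xi$ as above, and put $B'=B_g/\xi$. Then $B'$ is a product over $m_h$ body units of $g$, so $B'\le B_h$ by (i). The affine function
\[
f(\ell)=\xi(1+m_g\ell)-(1+m_h\ell)
\]
satisfies $f(0)<0<f(\ell_g)$, by \eqref{e:split}. It is therefore increasing.

If $\ell_h>\ell_g$, move $X$ to the body of $h$. The saving increases by $B_hf(\ell_h)-B'f(\ell_g)>0$.

If $\ell_h\le\ell_g$, then $\xi(1+m_g\ell_g)>1+m_h\ell_h$, and so $V_h\ge V_g$ forces $B_h>B'$. Exchange the body of $h$ with the body units of $g$ outside $X$. The saving increases by
\[
(B_h-B')\bigl[\xi(1+m_g\ell_g)-(1+m_h\ell_h)\bigr]>0 .
\]
Neither operation changes the multiset of group sizes, so both cases contradict optimality.

Next suppose that $V_g>V_h$ but $W_g<W_h$. Then $B_g>B_h$, and $m_g\ge m_h$ by what we have just proved. Hence $m_gB_g>m_hB_h$, and consequently $\ell_g<\ell_h$. Exchanging the two last units increases the saving by $(\ell_h-\ell_g)(m_gB_g-m_hB_h)>0$, again a contradiction.

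It now suffices to number the groups by nonincreasing $V_g$, breaking ties by nonincreasing $W_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dorfman}]
By Lemma \ref{l:queue}, the sorted population can be read as an interleaving of the bodies and the last units, followed by the singletons. The bodies occur in the order of the groups, and so do the last units. There may be exponentially many interleavings. We divide them into $n^{O(K)}$ families and optimize over each family by a minimum cut.

\emph{Step 1: zones.} Let $a_1=1$. Given $a_i$, let $a_{i+1}$ be the first group whose body comes after the last unit of group $a_i$, if there is such a group. By \eqref{e:body},
\[
V_{a_{i+1}}\le W_{a_i}=V_{a_i}-B_{a_i}<V_{a_i}-1/3 .
\]
Since $0<V_g\le K$, there are at most $3K$ indices $a_i$. Call the groups $a_i,\dots,a_{i+1}-1$ \emph{generation $i$}. The final generation contains all the remaining groups with $m_g\ge1$.

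Cut the list of pieces immediately before the last units of the groups $a_1,a_2,\dots$. The initial zone, numbered $0$, contains the bodies of generation $1$. For $i\ge1$, zone $i$ contains exactly the last units of generation $i$ and the bodies of generation $i+1$.

We enumerate the number of groups of each size and the indices $a_i$. There are at most $(n+1)^{4K}$ possibilities. Since the sizes are nonincreasing, each possibility determines all the $m_g$ and the position of every zone in the sorted population. It remains to choose the interleaving within each zone. Every choice gives a feasible design, and some choice is optimal for the correct possibility.

\emph{Step 2: a minimum cut.} For $g$ in generation $i$ and $h$ in generation $i+1$, let $\chi_{gh}=1$ if the last unit of $g$ precedes the body of $h$, and let $\chi_{gh}=0$ otherwise. This variable belongs to zone $i$. The interleavings correspond exactly to the binary arrays satisfying
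\begin{equation}\label{e:order}
\chi_{gh}\le\chi_{g-1,h},\qquad\chi_{gh}\le\chi_{g,h+1},
\end{equation}
whenever the two variables belong to the same zone.

The position of the body of $h$ depends only on $\sum_g\chi_{gh}$, and $B_h$ is nonincreasing in this sum. By \eqref{e:order}, the ones among the $\chi_{gh}$ with fixed $h$ form an initial run. Likewise, $\ell_g$ is a nondecreasing function of $\sum_h\chi_{gh}$, and the ones with fixed $g$ form a final run. Taking successive differences, we can write
\[
B_h=B_h^0-\sum_g\beta_{gh}\chi_{gh},\qquad
\ell_g=\ell_g^0+\sum_h\gamma_{gh}\chi_{gh},
\]
with computable coefficients $\beta_{gh}\ge0$ and $\gamma_{gh}\ge0$.

For a group $g$ of generation $i$, the variables in $B_g$ belong to zone $i-1$, and those in $\ell_g$ belong to zone $i$. Hence $\sum_gB_g(1+m_g\ell_g)$ is a quadratic polynomial in which every product involves two consecutive zones and has a nonpositive coefficient. Replace $\chi$ by $1-\chi$ in the even zones. All products then have nonnegative coefficients, and each constraint in \eqref{e:order} still says that one variable is at most another.

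Finally, replace each product by a new binary variable, constrained to be at most each of its two factors. Because the coefficient is nonnegative, the maximum is unchanged. We now have to maximize a linear function of binary variables under constraints of the form $\chi\le\chi'$. This is the maximum-weight closure problem, which is solved by one minimum cut computation \citep{P1976}. The network and its rational capacities have polynomial size. The best design over all the enumerated possibilities is optimal.

For the last assertion, apply \eqref{e:body} to the problem with no restriction on the sizes. Every body unit of a group $g$ has $p_i<1/(m_g+1)$. If all $p_i\ge p_0$, every group of the chosen optimal design therefore has at most $\lfloor1/p_0\rfloor$ units.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldridge et~al.(2019)]{AJS2019}
Aldridge, M., Johnson, O., Scarlett, J. (2019). Group testing: an information theory perspective. {\it Found. Trends Commun. Inf. Theory} {\bf 15}, 196--392.

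\bibitem[Burkard et~al.(1996)]{BRW1996}
Burkard, R.~E., Rudolf, R., Woeginger, G.~J. (1996). Three-dimensional axial assignment problems with decomposable cost coefficients. {\it Discrete Appl. Math.} {\bf 65}, 123--139.

\bibitem[Dorfman(1943)]{D1943}
Dorfman, R. (1943). The detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 14}, 436--440.

\bibitem[Du and Ko(1987)]{DK1987}
Du, D.-Z., Ko, K.-I. (1987). Some completeness results on decision trees and group testing. {\it SIAM J. Algebraic Discrete Methods} {\bf 8}, 762--777.

\bibitem[Gallager and Van Voorhis(1975)]{GV1975}
Gallager, R.~G., Van Voorhis, D.~C. (1975). Optimal source codes for geometrically distributed integer alphabets. {\it IEEE Trans. Inform. Theory} {\bf 21}, 228--230.

\bibitem[Garey and Hwang(1974)]{GH1974}
Garey, M.~R., Hwang, F.~K. (1974). Isolating a single defective using group testing. {\it J. Amer. Statist. Assoc.} {\bf 69}, 151--153.

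\bibitem[Garey and Johnson(1979)]{GJ1979}
Garey, M.~R., Johnson, D.~S. (1979). {\it Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, San Francisco.

\bibitem[Gilbert and Moore(1959)]{GM1959}
Gilbert, E.~N., Moore, E.~F. (1959). Variable-length binary encodings. {\it Bell System Tech. J.} {\bf 38}, 933--967.

\bibitem[Huffman(1952)]{H1952}
Huffman, D.~A. (1952). A method for the construction of minimum-redundancy codes. {\it Proc. IRE} {\bf 40}, 1098--1101.

\bibitem[Hwang(1975)]{H1975}
Hwang, F.~K. (1975). A generalized binomial group testing problem. {\it J. Amer. Statist. Assoc.} {\bf 70}, 923--926.

\bibitem[Hwang(1976)]{H1976}
Hwang, F.~K. (1976). An optimum nested procedure in binomial group testing. {\it Biometrics} {\bf 32}, 939--943.

\bibitem[Kurtz and Sidi(1988)]{KS1988}
Kurtz, D., Sidi, M. (1988). Multiple access algorithms via group testing for heterogeneous population of users. {\it IEEE Trans. Commun.} {\bf 36}, 1316--1323.

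\bibitem[Malinovsky(2019)]{M2019}
Malinovsky, Y. (2019). Sterrett procedure for the generalized group testing problem. {\it Methodol. Comput. Appl. Probab.} {\bf 21}, 829--840.

\bibitem[Malinovsky(2020)]{M2020}
Malinovsky, Y. (2020). Conjectures on optimal nested generalized group testing algorithm. {\it Appl. Stoch. Models Bus. Ind.} {\bf 36}, 1029--1036.

\bibitem[Malinovsky and Albert(2021)]{MA2021}
Malinovsky, Y., Albert, P.~S. (2021). Nested group testing procedures for screening. {\it Wiley StatsRef: Statistics Reference Online}.

\bibitem[Malinovsky and Skorniakov(2025)]{MS2025}
Malinovsky, Y., Skorniakov, V. (2025). The optimality of a nested generalized pairwise group testing procedure. arXiv:2506.15797.

\bibitem[Picard(1976)]{P1976}
Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. {\it Management Sci.} {\bf 22}, 1268--1272.

\bibitem[Sobel(1960)]{S1960}
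Sobel, M. (1960). Group testing to classify efficiently all defectives in a binomial sample. In {\it Information and Decision Processes} (R.~E. Machol, ed.), McGraw-Hill, New York, 127--161.

\bibitem[Sobel and Groll(1959)]{SG1959}
Sobel, M., Groll, P.~A. (1959). Group testing to eliminate efficiently all defectives in a binomial sample. {\it Bell System Tech. J.} {\bf 38}, 1179--1252.

\bibitem[Ungar(1960)]{U1960}
Ungar, P. (1960). The cutoff point for group testing. {\it Comm. Pure Appl. Math.} {\bf 13}, 49--54.

\bibitem[Yao and Hwang(1990)]{YH1990}
Yao, Y.~C., Hwang, F.~K. (1990). On optimal nested group testing algorithms. {\it J. Statist. Plann. Inference} {\bf 24}, 167--175.

\end{thebibliography}
\end{document}
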